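# The price of not knowing the future demand when locating a moving service facility

Claude

*Autonomous unpublished manuscript*

**Abstract** The dynamic Weber problem asks for a trajectory minimizing a weighted sum of $L^p$ distances to given demand trajectories. Its solution generally depends, at each instant, on future demand. We ask how much is lost when that demand is unknown. If the demand is revealed in two stages, we prove that for every $p\in(1,\infty)$ the best possible worst-case cost ratio is
$$C_p=\bigl(1+(2^p-1)^{-1/(p-1)}\bigr)^{1-1/p}.$$
It is attained by minimizing, in the first stage, a weighted sum of powers of the distances, and exactly one exponent works. For $p=2$ the ratio is $2/\sqrt3\approx1.155$ and the exponent is $4/3$. If the demand is revealed continuously and $p=2$, a pointwise rule has ratio below $1.175$, whereas the pointwise Weber solution can lose a factor of about $1.547$. Our rule is within $2\%$ of the best continuous-time ratio, whose exact value we do not determine. For the minimax objective, with arbitrarily many demands, the best continuous-time ratio is exactly $2$.

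**Keywords** Location · Dynamic Weber problem · Competitive ratio

## 1 Introduction

A facility that serves moving customers has to be given a trajectory rather than a site. Models of this kind go back to Abdel-Malek (1985) and Drezner and Wesolowsky (1991). Puerto and Rodríguez-Chía (1999, 2006) formulated the problem in $L^p$ spaces and adapted Weiszfeld's algorithm to it. They also showed, in Example 4.2 of the second paper, that solving a static Weber problem at each instant need not produce an optimal trajectory.

The pointwise solution has one advantage, however: it can be followed as the demand unfolds. The optimal trajectory cannot, because the influence of each customer depends on its distance to the facility over the whole horizon. The same difficulty appears in the regression reading of the model, where the fitted curve at time $t$ changes when later observations arrive. It is therefore natural to ask how much of the loss of the pointwise solution is unavoidable, and what a planner who does not know the future should do instead.

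The closest results that we know concern the coordinate-wise median, which is the pointwise solution for scalar step functions on a uniform grid. Its worst-case ratio for the Euclidean Weber problem is $\sqrt2$ in the plane (Meir 2019; Goel and Hann-Caruthers 2023). Over all dimensions it is $\sqrt{6\sqrt3-8}\approx1.547$, as proved by Gravin and Jia (2025), who also treat every $l_p$ norm. Hastings (2026) obtained the bound $3$ for all monotone symmetric norms of the distances. A random rotation lowers the planar ratio to $4/\pi$ (Barak 2026), but in our setting it would mix present and future. These papers require strategyproofness, which we do not. We borrow from Gravin and Jia the idea of using the equation that defines a rule to reduce its analysis to one demand at a time. The online median problem of Mettu and Plaxton (2003), in which facilities are opened one after another, is a different question.

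We have three aims: (1) to find the exact loss, and an optimal policy, when the demand is revealed in two seasons; (2) to show that, for $p=2$, revealing it continuously adds very little to this loss; and (3) to find the exact worst-case loss when the weighted sum may be replaced by any monotone norm.

Section 2 states the model and proves the main inequality. Section 3 solves the two-stage problem. Section 4 deals with continuous revelation, and Section 5 collects the conclusions. Three scalar inequalities are proved in the Appendix.

## 2 Model formulation and preliminary results

Let $I=[0,T]$, $1<p<\infty$ and $q=p/(p-1)$. Let $X_p=L^p(I,\mathbb R^m)$, with norm $\|x\|=(\int_I\sum_j|x_j(t)|^p\,dt)^{1/p}$. An instance consists of any number $n$ of demand functions $a_i\in X_p$ and weights $w_i>0$. The dynamic Weber problem is
$$f^*=\min_{x\in X_p}f(x),\qquad f(x)=\sum_{i=1}^n w_i\|x-a_i\|. \tag{1}$$

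A *policy* assigns a trajectory $x$ to each instance. Its *ratio* is the least $C$ such that $f(x)\le Cf^*$ for all instances. The weights are known from the start. We call a policy

- *two-stage* if, for a given $\tau\in(0,T)$, the restriction of $x$ to $[0,\tau]$ depends only on the demand on $[0,\tau]$;
- *online* if this holds for every $\tau$;
- *pointwise* if $x(t)=F(a_1(t),\dots,a_n(t))$ for a function $F$ depending only on the weights.

The infima of the ratios over these classes satisfy $R_{\rm two}(p)\le R_{\rm on}(p)\le R_{\rm pt}(p)$.

We regard the elements of $X_p$ as real functions on $I\times\{1,\dots,m\}$ and write $\langle u,v\rangle$ for the integral of $uv$. Put $\xi^{\langle s\rangle}=|\xi|^s\operatorname{sgn}\xi$, and let $Jr=(r/\|r\|)^{\langle p-1\rangle}$, with $J0=0$. For $r\neq0$ we have $\|Jr\|_q=1$ and $\langle Jr,r\rangle=\|r\|$. Finally, set
$$\kappa=2^p-1,\qquad \gamma=\frac{2^{p-1}-1}{2^p-1}\in\Bigl(0,\frac12\Bigr),\qquad C_p=\bigl(1+\kappa^{-q/p}\bigr)^{1/q}.$$

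The first lemma explains the choice of $\gamma$.

**Lemma 2.1** *For all $l,\beta\ge0$, $\;(l+\beta)^p-l^p\ge\kappa\, l^{p\gamma}\beta^{p(1-\gamma)}$.*

*Proof* By homogeneity and continuity we may take $\beta=1$ and $l>0$. Let
$$\phi(l)=(l+1)^p-l^p=p\int_0^1(l+t)^{p-1}dt. \tag{2}$$
Each function $s\mapsto(e^s+t)^{p-1}$ is log-convex, so $\log\phi(e^s)$ is convex by Hölder's inequality. At $s=0$ its value is $\log\kappa$ and its derivative is $p\gamma$. The claim says that it lies above its tangent there. □

In the next two lemmas $r,y\in X_p$ with $\|y\|=1$, and we write
$$l=\|r\|,\qquad d=\|r-y\|,\qquad b=\langle Jr,y\rangle\in[-1,1].$$
Since $d\ge\langle Jr,r-y\rangle$, and by the triangle inequality,
$$d\ge l-b,\qquad d\ge|l-1|. \tag{3}$$

**Lemma 2.2** *Let $b\ge0$. Then $l-C_pd\le l^\gamma b$. If $p\le2$, then also $l-d\le l^{p-1}b$.*

*Proof* Both claims are trivial if $l\le d$, and they follow from (3) if $l\ge1$. So assume $d<l<1$.

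Let $p\le2$. We integrate Lemma A.1(a) and use the inequalities of Young and Hölder:
$$l-l^{p-1}b\le\frac{l^p}{p}+\frac1q-\langle r^{\langle p-1\rangle},y\rangle\le d\,\Bigl(\frac{l+1}{2}\Bigr)^{p-1}\le d.$$
Since $\gamma\le2^{p-1}-1\le p-1$ and $l<1$, both claims follow.

Let $p>2$. By convexity, $l-l^{1+\gamma}\le\gamma(1-l)$, and hence
$$l-l^\gamma b\le l^\gamma(l-b)+\gamma(1-l).$$
If $l\le b$, this is at most $\gamma d$ and we are done. Otherwise put $u=Jr-\gamma Jy$ and $b'=\langle Jy,r\rangle/l\le1$. Then
$$l-l^\gamma b\le l-b+\gamma(1-l)=\langle u,r-y\rangle-\gamma l(1-b'). \tag{4}$$
As $(Jr)^{\langle q-1\rangle}=r/l$, Lemma A.1(b) gives $\|u\|_q^q\le1-q\gamma b'+2\gamma^q$. Therefore $\|u\|_q\le1-\gamma b'+2\gamma^q/q$. Using $d<l$ in (4), we get
$$l-l^\gamma b\le d\,(1-\gamma+2\gamma^q/q).$$
The last factor is a convex function of $\gamma\in[0,\frac12]$, so it is at most $\max\{1,\frac12+2^{1-q}/q\}$. Finally,
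$$\frac12+\frac{2^{1-q}}q\le\frac3{2q}\le\frac32\,2^{-1/p}\le(1+2^{-q})^{1/q}\le C_p.$$
The four steps use, in turn, $2^{1-q}\le(3-q)/2$ for $q\in[1,2]$, the bound $1-1/p\le2^{-1/p}$, Hölder's inequality, and $\kappa<2^p$. □

We can now prove the main inequality. The number $N$ will be the contribution of the unknown future, and it does not appear on the right-hand side.

**Lemma 2.3** *For every $N\ge0$,*
$$(l^p+N)^{1/p}-C_p\,(d^p+N)^{1/p}\le l^\gamma b. \tag{5}$$

*Proof* Suppose $b>0$. If $l\le d$, the left-hand side is nonpositive. If $l>d$, it is decreasing in $N$, and Lemma 2.2 applies.

Suppose $b\le0$. By (3), Lemma 2.1 and $|b|\le1$,
$$d^p-l^p\ge(l+|b|)^p-l^p\ge\kappa\,(l^\gamma|b|)^p.$$
Hence, by Hölder's inequality in $\mathbb R^2$,
$$(l^p+N)^{1/p}+l^\gamma|b|\le(l^p+N)^{1/p}+\kappa^{-1/p}(d^p-l^p)^{1/p}\le C_p(d^p+N)^{1/p}.\qquad\square$$

## 3 The optimal two-stage policy

Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ is supported on $[0,\tau]$ and $x^{(2)}$ on $(\tau,T]$. For $\delta\ge0$, let $P_\delta$ be the following policy.

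1. Choose $x^{(1)}$ minimizing $\sum_iw_i\|x^{(1)}-a_i^{(1)}\|^{1+\delta}$.
2. When the remaining demand is revealed, choose $x^{(2)}$ minimizing $f(x^{(1)}+x^{(2)})$.

Both objectives are convex, continuous and coercive on a reflexive space, so the minima exist. For $\delta>0$ the first objective is strictly convex and differentiable. Its minimizer is then characterized by
$$\sum_iw_i\|r_i\|^\delta Jr_i=0,\qquad r_i=a_i^{(1)}-x^{(1)}. \tag{6}$$

In the constructions below, $e_1$ and $e_2$ are the indicator functions of the two stages, placed on the first axis of $\mathbb R^m$ and scaled to norm one.

**Proposition 3.1** *Every two-stage policy has ratio at least $C_p$, already for four demands of equal weight. This also holds for the expected cost of a randomized policy.*

*Proof* Let $v=\kappa^{1/(p-1)}>1$ and $h=(v^p-1)^{1/p}$. For $\sigma=\pm1$ consider the instance with unit weights and demands
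$$\sigma e_1,\qquad \sigma e_1,\qquad -\sigma e_1+he_2,\qquad -\sigma e_1-he_2.$$
We number them so that the two instances agree in the first stage. The trajectory $\sigma e_1$ shows that $f^*\le2(2^p+h^p)^{1/p}=2(v^p+\kappa)^{1/p}$.

Let $l_\sigma=\|x^{(1)}-\sigma e_1\|$, so that $l_1+l_{-1}\ge2$. The cost is convex and even in $x^{(2)}$. In instance $\sigma$ it is therefore at least $2l_\sigma+2(l_{-\sigma}^p+h^p)^{1/p}$. The function $l\mapsto l+(l^p+h^p)^{1/p}$ is convex and increasing, so the average of these two bounds is at least $2(1+v)$. This holds for every $x^{(1)}$, and hence also in expectation. Since $\kappa=v^{p-1}$, one of the two instances has ratio at least
$$\frac{1+v}{(v^p+\kappa)^{1/p}}=\Bigl(1+\frac1v\Bigr)^{1/q}=C_p.\qquad\square$$

**Theorem 3.1** *For every $p\in(1,\infty)$ the policy $P_\gamma$ has ratio $C_p$. Consequently $R_{\rm two}(p)=C_p$.*

*Proof* Let $x$ be the trajectory of $P_\gamma$ and let $z$ solve (1). Put $y=z^{(1)}-x^{(1)}$ and $N_i=\|a_i^{(2)}-z^{(2)}\|^p$. Since $z^{(2)}$ is available in step 2,
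$$f(x)\le\sum_iw_i(\|r_i\|^p+N_i)^{1/p},\qquad f^*=\sum_iw_i(\|r_i-y\|^p+N_i)^{1/p}.$$
If $y=0$, then $f(x)\le f^*$. Otherwise we rescale the instance so that $\|y\|=1$. By (5) and (6),
$$f(x)-C_pf^*\le\Bigl\langle\sum_iw_i\|r_i\|^\gamma Jr_i,\;y\Bigr\rangle=0.$$
Proposition 3.1 gives the matching lower bound. □

Thus $C_{3/2}\approx1.091$ and $C_2=2/\sqrt3$. The constant tends to $1$ as $p\to1$ and to $3/2$ as $p\to\infty$. No other exponent attains it.

**Proposition 3.2** *If $\delta\ge0$ and $\delta\ne\gamma$, the ratio of $P_\delta$ exceeds $C_p$. The policy $P_0$, which solves the Weber problem of the first stage, has ratio at least $2^{1/q}$.*

*Proof* Let $\delta>0$ and let $\phi$ be as in (2). For $\rho$ near $1$, put $v=(\phi(\rho)/\rho^\delta)^{1/(p-1)}>\rho$ and $h=(v^p-\rho^p)^{1/p}$. Take the demand $e_1$ with weight $\rho^\delta$, and the demands $-\rho e_1\pm he_2$ with weight $\frac12$ each.

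By (6), $x^{(1)}=0$, and by evenness $x^{(2)}=0$ is optimal in step 2. Comparing with the trajectory $e_1$, the ratio is at least
$$\frac{\rho^\delta+v}{(v^p+\phi(\rho))^{1/p}}=\Bigl(1+\bigl(\rho^{p\delta}/\phi(\rho)\bigr)^{1/(p-1)}\Bigr)^{1/q}.$$
This equals $C_p$ at $\rho=1$, where $\log(\rho^{p\delta}/\phi(\rho))$ has derivative $p(\delta-\gamma)\neq0$. So it exceeds $C_p$ at some nearby $\rho$.

For $\delta=0$, take $e_1$ with weight $1-\varepsilon$, and $\pm e_2$ with weight $\frac12$ each. Then $x^{(1)}=0$ and $f(x)=2-\varepsilon$, while $f(e_1)=2^{1/p}$. Letting $\varepsilon\to0$ gives $2^{1/q}>C_p$. □

## 4 Online policies

We first take $p=2$ and consider the pointwise policy
$$x_j(t)=\arg\min_{\xi\in\mathbb R}\sum_{i=1}^nw_i\,|\xi-a_{i,j}(t)|^{7/5},\qquad j=1,\dots,m. \tag{7}$$
The minimizer is nondecreasing in each $a_{i,j}(t)$ and commutes with translations. It is therefore $1$-Lipschitz for the maximum norm of the data. In particular $x\in X_2$, and in each coordinate the facility never moves faster than the fastest demand.

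The role of Lemma 2.3 is now played by the following inequality.

**Lemma 4.1** *Let $r,y\in X_2$ with $\|y\|=1$, and let $C=\sqrt{1.38}$. Then*
$$\|r\|-C\|r-y\|\le K:=\langle r^{\langle2/5\rangle},y^{\langle8/5\rangle}\rangle .$$

*Proof* Write $l=\|r\|$ and $d=\|r-y\|$, and let $s>0$. Where $y\ne0$, apply Lemma A.1(c) to $\xi=r/(sy)$ and multiply by $sy^2$. This gives
$$s^{3/5}r^{\langle2/5\rangle}y^{\langle8/5\rangle}\ge-0.202\,sy^2+2.004\,ry-0.802\,r^2/s,$$
which also holds where $y=0$. Integrating,
$$s^{3/5}K\ge-0.202\,s+1.002\,(l^2+1-d^2)-0.802\,l^2/s. \tag{8}$$

*Case $K\ge0$.* We may assume $l>Cd$, so that $d\in[\,|l-1|,\;l/C\,]$. Taking $s=l$ in (8),
$$K\ge H(d):=l^{-3/5}\bigl(1.002\,(l^2+1-d^2)-1.004\,l\bigr).$$
Since $H$ is concave, it suffices to check $H(d)\ge l-Cd$ at the ends of that interval. At the left end, $H(|l-1|)=l^{2/5}\ge\min\{l,1\}\ge l-C|l-1|$. At the right end, $H(l/C)\ge0$, because $1+(1-C^{-2})l^2\ge2l\sqrt{1-C^{-2}}\ge1.04\,l$.

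*Case $K=-k<0$.* Dividing (8) by $1.002$ gives
$$d^2\ge\Bigl(1-\frac{0.801}s\Bigr)l^2+G\qquad\text{whenever}\quad G\le1-0.202\,s+0.998\,s^{3/5}k.$$
If moreover $s>0.801$ and $G>0$, the Cauchy–Schwarz inequality yields
$$(l+k)^2\le\Theta\,d^2,\qquad\Theta=\frac s{s-0.801}+\frac{k^2}G.$$
It remains to choose $s$ and $G$ so that $\Theta\le1.38$.

For $k\le1.2$ we use Table 1. In each row $G$ is affine and positive on the stated interval. Hence $\Theta$ is convex in $k$, and only the endpoints need checking.

**Table 1** Choices of $s$ and $G$, with the values of $\Theta$ rounded up

| $k$ | $s$ | $G$ | $\Theta$, left end | $\Theta$, right end |
|---|---|---|---|---|
| $[0,\,0.3]$ | 4 | $2.292k+0.192$ | 1.2504 | 1.3528 |
| $[0.3,\,0.6]$ | 7 | $3.207k-0.414$ | 1.2935 | 1.3676 |
| $[0.6,\,0.8]$ | 12 | $4.432k-1.424$ | 1.3630 | 1.3732 |
| $[0.8,\,0.95]$ | 16 | $5.267k-2.232$ | 1.3757 | 1.3784 |
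| $[0.95,\,1.1]$ | 20 | $6.022k-3.040$ | 1.3784 | 1.3794 |
| $[1.1,\,1.2]$ | 25 | $6.884k-4.050$ | 1.3767 | 1.3751 |

For $k\ge1.2$ take $s=20k^{5/2}\ge31$ and $G=1+1.98\,k^{5/2}$. The weighted arithmetic–geometric mean inequality gives $G\ge5^{1/5}\,2.475^{4/5}k^2\ge2.84\,k^2$. Therefore $\Theta\le31/30.199+1/2.84<1.38$. □

**Theorem 4.1** *For $p=2$ and every $m$, the policy (7) has ratio at most $\sqrt{1.38}$. Hence*
$$1.154<2/\sqrt3\le R_{\rm on}(2)\le R_{\rm pt}(2)\le\sqrt{1.38}<1.175.$$

*Proof* Let $r_i=a_i-x$ and $y=z-x$, where $z$ solves (1). As before, we may assume $\|y\|=1$. The optimality condition for (7) is $\sum_iw_ir_i^{\langle2/5\rangle}=0$ almost everywhere. By Lemma 4.1,
$$f(x)-\sqrt{1.38}\,f^*\le\Bigl\langle\sum_iw_ir_i^{\langle2/5\rangle},\;y^{\langle8/5\rangle}\Bigr\rangle=0.$$
The lower bound is Proposition 3.1. □

*Example 4.1* The analysis of (7) is nearly tight. Let $m=1$ and split $[0,1]$ into 32 equal periods. For $i\le32$, let $a_i$ have weight one and be equal to $16$ in period $i$ and to $-1$ elsewhere. Let $a_{33}\equiv1$ have weight $31-16^{2/5}$. Then (7) gives $x\equiv0$, and
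$$\frac{f(0)}{f(a_{33})}=\frac{32\sqrt{287}+(31-16^{2/5})\sqrt{32}}{32\sqrt{349}}>1.171.$$

No other pointwise rule can reach the two-stage value.

**Proposition 4.1** $R_{\rm pt}(2)>2/\sqrt3$.

*Proof* We use twenty scalar step functions with unit weights. For $m>1$, place them on the first axis and project the output onto it. Rescaling time does not change ratios, so the horizon may have any length.

By convexity, averaging a rule $F$ over the permutations of the demands and over the reflection in the origin does not increase its ratio. So we may assume that $F$ vanishes when the data are symmetric about $0$. Let $c$ consist of ten zeros followed by the ten numbers $(2,\dots,2,-18)$, and put $\xi=F(c)$.

In the first instance, the first ten demands stay at $-1$ and the last ten at $1$ for one unit of time. Then come ten periods of length $1/45$. In these the first ten demands stay at $0$, while the last ten run through the cyclic shifts of $(2,\dots,2,-18)$. Comparing with the trajectory $a_1$, the ratio is at least
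$$\frac{\sqrt{1+2\xi^2/9}+\sqrt{9+2\xi^2/9}}{\sqrt{12}}.$$
This equals $2/\sqrt3$ at $\xi=0$ and increases strictly with $|\xi|$.

In the second instance, the demands stay at $c$ for one unit of time. During a second unit, five of the first ten are at $3$, the other five at $-3$, and the last ten at $0$. The cost of the policy is a continuous function of $\xi$, equal to $66$ at $\xi=0$. The trajectory $a_{11}$ costs $10\sqrt{13}+20<56.1$.

So there is an $\varepsilon>0$, independent of $F$, such that the ratio exceeds $1.17$ when $|\xi|\le\varepsilon$. The first instance covers $|\xi|>\varepsilon$. □

For $p$ near $1$, Lemma 2.2 already gives close bounds.

**Proposition 4.2** *For $1<p\le2$,*
$$C_p\le R_{\rm on}(p)\le R_{\rm pt}(p)\le M_p:=\sup_{\rho>0}\frac{\rho+\rho^{p-1}}{\rho+1}.$$

*Proof* Use (7) with exponent $p$, so that $\sum_iw_i\|r_i\|^{p-1}Jr_i=0$. As in Theorem 4.1, it suffices to show that $l-M_pd\le l^{p-1}b$. For $b\ge0$ this follows from Lemma 2.2, since $M_p\ge1$. For $b<0$ we have
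$$l+l^{p-1}|b|\le M_p(l+|b|)\le M_pd.$$
The first inequality is affine in $|b|$ and holds at $|b|=0$ and $|b|=1$. The second is (3). □

For instance, $1.021\le R_{\rm on}(1.1)\le1.030$.

Finally, as in Puerto and Rodríguez-Chía (2006), we replace $f$ by a general objective $g(D(x))$, where $D(x)=(\|x-a_i\|)_{i\le n}$. We assume that $g$ is known in advance and is a monotone norm, that is, $g(u)\le g(v)$ whenever $|u_i|\le|v_i|$ for all $i$. The upper bound below is the folklore argument for the centroid.

**Theorem 4.2** *Let $1<p<\infty$. For every monotone norm $g$ there is a pointwise policy of ratio at most $2$. For $g=\max$, no online policy guarantees a constant smaller than $2$ for all $n$.*

*Proof* Scale $g$ so that $g(\mathbf1)=1$. Take a supporting functional $\mu$ at $\mathbf1$, so that $\sum_i\mu_i=1$ and $\mu\cdot u\le g(u)$ for all $u$. The choice $u=\operatorname{sgn}\mu$ gives $\sum_i|\mu_i|\le1$, so $\mu\ge0$. Let $x=\sum_i\mu_ia_i$. For any trajectory $z$ we have $\|x-z\|\le\mu\cdot D(z)\le g(D(z))$. Hence $D(x)\le D(z)+g(D(z))\mathbf1$, and $g(D(x))\le2g(D(z))$.

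For the lower bound, take $L$ periods of unit length and $2^L$ scalar demands indexed by $\sigma\in\{\pm1\}^L$. Given $\theta\in\{\pm1\}^L$, let $a_\sigma$ equal $\sigma_j$ in period $j$ if $\sigma$ and $\theta$ agree before position $j$, and $0$ otherwise.

The data up to the end of period $j$ do not depend on $\theta_j,\dots,\theta_L$. So we can choose the $\theta_j$ successively in such a way that, in period $j$, the facility is at $L^p$ distance at least $1$ from $\theta_j$. Then $\|x-a_\theta\|^p\ge L$.

The trajectory equal to $\theta_j/2$ in period $j$ is at distance $1/2$ from each demand in all periods but at most one, where the distance is $3/2$. The ratio is therefore at least $2\,(L/(L-1+3^p))^{1/p}$, which tends to $2$. □

## 5 Final remarks

For $p=2$, most of the worst-case loss of the pointwise Weber solution is not caused by ignorance of the future. That solution can lose about $55\%$, whereas the unavoidable loss lies between $15.4\%$ and $17.5\%$. With two seasons the unavoidable loss is known exactly for every $p\in(1,\infty)$. In both cases the remedy is to minimize, for the present, a power of the distances larger than the one that is finally paid.

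The results also have a static meaning. Applied to constant demands, Theorem 4.1 says that the coordinate-wise rule (7) approximates the Euclidean Weber problem within $1.175$ in every dimension. Read in $\mathbb R^2$, Proposition 3.1 says that no rule treating the coordinates separately can guarantee less than $2/\sqrt3$.

We have not determined $R_{\rm on}(2)$. We conjecture that it equals $2/\sqrt3$. By Proposition 4.1, pointwise policies cannot approach that value.

## Appendix

**Lemma A.1** *For all real $\xi,\eta$:*

(a) *if $1<p\le2$, then $\;\dfrac{|\xi|^p}p+\dfrac{|\eta|^p}q-\xi^{\langle p-1\rangle}\eta\le|\xi-\eta|\Bigl(\dfrac{|\xi|+|\eta|}2\Bigr)^{p-1}$;*

(b) *if $1<q\le2$, then $\;|\xi-\eta|^q\le|\xi|^q-q\,\xi^{\langle q-1\rangle}\eta+2|\eta|^q$;*

(c) $\;\xi^{\langle2/5\rangle}\ge-0.202+2.004\,\xi-0.802\,\xi^2$.

*Proof* We use the following observation twice. Let $\Phi$ be concave on $[0,s_0]$ and convex on $[s_0,\infty)$ for some $s_0\in[0,1]$, with $\Phi(0)\ge0$ and $\Phi(1)=\Phi'(1)=0$. Then $\Phi\ge0$ on $[s_0,\infty)$ by convexity, and hence on $[0,s_0]$ by concavity.

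(a) By homogeneity, symmetry and continuity we may take $\xi=1$. Note that $1/p\le2^{1-p}$.

If $0\le\eta\le1$, the left-hand side is at most $(1-\eta)/p\le(1-\eta)2^{1-p}$, which suffices.

If $\eta\ge1$, it equals $\int_1^\eta((p-1)t^{p-1}-1)\,dt\le\int_1^\eta t^{p-1}dt$. The concavity of $t^{p-1}$ then gives the claim.

If $\eta=-s<0$, let $\Phi(s)=2^{1-p}(1+s)^p-1/p-s^p/q-s$. Then $\Phi(0)\ge0$ and $\Phi(1)=\Phi'(1)=0$. Moreover, $\Phi''(s)$ has the sign of
$$p\,2^{1-p}\Bigl(\frac s{1+s}\Bigr)^{2-p}-(p-1),$$
which is nondecreasing and equals $1-p/2\ge0$ at $s=1$. The observation applies.

(b) This is classical; compare von Bahr and Esseen (1965). Over an interval of length $h$, the derivative of $|t|^q$ changes by at most $2qh^{q-1}$. Integrating gives the claim.

(c) Let $\Phi$ be the left-hand side minus the right-hand side. We have $\Phi(0)>0$ and $\Phi(1)=\Phi'(1)=0$. On $(0,\infty)$, the function $\Phi''(\xi)=1.604-0.24\,\xi^{-8/5}$ is increasing, and it is positive at $1$. So the observation covers $\xi\ge0$.

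For $\xi=-\rho<0$, the tangent to $\rho^{2/5}$ at $1/16$, together with $16^{-2/5}<0.33$, gives $\rho^{2/5}\le0.198+2.112\rho$. Hence $\Phi(-\rho)\ge0.004-0.108\rho+0.802\rho^2$. This is positive, since its discriminant is negative. □
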